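# Recognizing global error bounds and Q-matrices in linear complementarity is Π₂ᵖ-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the management equilibrium model is solvable, its natural residual bounds the distance to the solution set on every bounded set. We prove that deciding whether it does so on the whole space is $\Pi_2^p$-complete, both for a given right-hand side and for all right-hand sides at once. The same proof settles the complexity of the basic existence question of linear complementarity theory: recognizing Q-matrices is $\Pi_2^p$-complete, and so is recognizing $Q_0$-matrices. The Q-matrix problem remains hard for matrices that are triangular outside one column, even when no perturbation of a fixed inverse polynomial size changes the answer. Unless the polynomial hierarchy collapses, none of these properties has a characterization in NP or co-NP.

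**Keywords**—Management equilibrium model; linear complementarity problem; global error bound; Q-matrix; polynomial hierarchy

## I. INTRODUCTION

Given $M,N\in R^{m\times n}$, $G\in R^{m\times l}$ and $q\in R^m$, the management equilibrium model asks for $\xi=(x,y,z)$ with

$$x\ge0,\quad y\ge0,\quad x^Ty=0,\quad Ny=Mx+Gz+q.\tag{1}$$

Up to notation and signs, this is the model of Zhang [1]. For $N=I$ and $l=0$ it is the linear complementarity problem LCP$(q,M)$, which describes many economic and mechanical equilibria [2].

Let $S(q)$ be the solution set of (1), and let

$$r_q(\xi)=\|\min\{x,y\}\|+\|Mx-Ny+Gz+q\|$$

be the natural residual. We say that the *global error bound* holds at $q$ if, for some $\eta>0$,

$$\operatorname{dist}(\xi,S(q))\le\eta\,r_q(\xi)\quad\text{for all }\xi.\tag{2}$$

The distance to the empty set is infinite, so (2) includes solvability.

Error bounds can replace nonsingularity in the analysis of Levenberg–Marquardt methods [3]. With this use in mind, Zhang asks whether the error bounds known for the LCP extend to (1). Assuming $S(q)\ne\emptyset$, Zhang obtains (2) on each ball, with a constant depending on the radius. This also follows from Robinson's theorem [4]. Two questions remain: when is the constant independent of the radius, and when can the assumption of solvability be dropped?

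Mangasarian and Ren [5] proved (2) for a solvable LCP with an $R_0$-matrix, that is, a matrix for which LCP$(0,M)$ has only the zero solution. Luo and Tseng [6] treated monotone problems. Gowda [7] gave a general criterion in terms of recession directions.

The second question leads to a classical problem. A matrix $M$ is a *Q-matrix* if LCP$(q,M)$ is solvable for every $q$. It is a *$Q_0$-matrix* if LCP$(q,M)$ is solvable whenever its inequalities are feasible. A usable characterization of Q-matrices has been sought at least since Murty's work [8]. Aganagić and Cottle [9] found one among $P_0$-matrices. Kelly and Watson [10] showed that the Q-matrices do not form an open set even among nondegenerate matrices. Naiman and Stone [11] and De Loera and Morris [12] gave finite tests, which do not run in polynomial time.

Several neighbouring problems lie at the first level of the polynomial hierarchy. Solvability of one LCP is NP-complete [13]. Recognizing P-, $P_0$-, $R_0$-, semimonotone or column sufficient matrices is co-NP-complete [14,15]. To our knowledge, no hardness result above the first level was known for (2), for Q-matrices or for $Q_0$-matrices.

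We prove that the following problems, with rational data, are complete for the second level $\Pi_2^p$.

- Does (2) hold at a given $q$? (Theorem 3.1)
- Does (2) hold at every $q$? (Theorem 4.2)
- Is a given matrix a Q-matrix? Is it a $Q_0$-matrix? (Theorem 4.2)

The main result is the reduction for Q-matrices, Theorem 4.1. Its difficulty is that $q$ shifts every row by an arbitrary amount, including the rows meant to carry out a computation. We overcome this by deleting one row. What remains is a rectangular system whose solutions form curves. The computation takes place at the unbounded ends of these curves, where $q$ is negligible, and $q$ decides how the ends are joined.

Three ingredients are standard: encoding a binary choice by a negative diagonal entry [13], encoding piecewise linear functions by complementarity [16], and following the paths obtained by relaxing one condition [17].

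Section II converts (2) into a covering condition and proves membership in $\Pi_2^p$. Section III treats a given right-hand side. Section IV treats all right-hand sides and Q-matrices.

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the maximum norm and its operator norm. Also $a_+=\max\{a,0\}$, and $\operatorname{supp}x$ is the set of indices with $x_i\neq0$. A problem is in $\Pi_2^p$ if it has the form "for every $U$ there is $V$ passing a polynomial-time test", where $U,V$ are strings of polynomial length. All reductions are polynomial-time many-one reductions.

## II. EQUIVALENT CONVERSION OF THE GLOBAL ERROR BOUND

For $J\subseteq\{1,\dots,n\}$, let $P_J(q)$ be the polyhedron of solutions of (1) with $x_i=0$ for $i\notin J$ and $y_i=0$ for $i\in J$. Put

$$K_J=\{q:P_J(q)\ne\emptyset\}.$$

Each $K_J$ is a finitely generated, hence closed, convex cone, and $S(q)=\bigcup_JP_J(q)$.

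The next theorem is Gowda's criterion [7] in the form that we need. We include a proof.

**Theorem 2.1** For a given $q$, the following are equivalent.

a) The global error bound holds at $q$.

b) For each $(x,y,z)\in S(0)$ there is $(x',y',z')\in S(q)$ with $\operatorname{supp}x\subseteq\operatorname{supp}x'$ and $\operatorname{supp}y\subseteq\operatorname{supp}y'$.

c) For each $\zeta\in S(0)$ there is $J$ with $\zeta\in P_J(0)$ and $q\in K_J$.

**Proof.** Assume a), and let $\zeta\in S(0)$. For $\tau>0$ we have $r_q(\tau\zeta)=\|q\|$, so some solution lies within $\eta\|q\|$ of $\tau\zeta$. For large $\tau$ this solution satisfies b). Next, b) implies c) with $J=\operatorname{supp}x'$.

Assume c). Given $\xi$, let $J=\{i:x_i\ge y_i\}$. Replace $(x_i,y_i)$ by $((x_i)_+,0)$ for $i\in J$ and by $(0,(y_i)_+)$ otherwise. This gives a point $\hat\xi\in P_J(\hat q)$ for some $\hat q$, with

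$$\|\hat\xi-\xi\|+\|\hat q-q\|\le c_1r_q(\xi).$$

If $q\in K_J$, Hoffman's bound [18] gives $\operatorname{dist}(\hat\xi,P_J(q))\le c_2\|\hat q-q\|$. Hence

$$\operatorname{dist}(\xi,S(q))\le c_3r_q(\xi).\tag{3}$$

These constants depend only on the matrices. In particular, (3) holds for all $\xi$ when $q=0$.

If $q\notin K_J$, then $c_1r_q(\xi)\ge\operatorname{dist}(q,K_J)$, so $r_q(\xi)\ge\delta$ for some $\delta>0$ independent of $\xi$. Choose $\zeta\in S(0)$ with

$$\|\xi-\zeta\|\le c_3r_0(\xi)\le c_3(r_q(\xi)+\|q\|).$$

Fix one point in each nonempty polyhedron $P_{J'}(q)$. By c), adding one of these finitely many points to $\zeta$ gives a point of $S(q)$. Therefore

$$\operatorname{dist}(\xi,S(q))\le c_3r_q(\xi)+c_4\le(c_3+c_4/\delta)\,r_q(\xi),$$

with $c_4$ independent of $\xi$. □

For the LCP we identify a solution with its component $x$. Then (2) is equivalent, up to the constant, to the usual bound $\operatorname{dist}(x,S(q))\le\eta\|\min\{x,Mx+q\}\|$.

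**Corollary 2.1** LCP$(q,M)$ has the global error bound at every $q$ if and only if $M$ is both a Q-matrix and an $R_0$-matrix.

**Proof.** Condition c) for $\zeta=0$ says that $S(q)\neq\emptyset$. If $0\ne\zeta\in P_J(0)$, the $n$ generators of $K_J$ are linearly dependent, so $K_J$ lies in a hyperplane. Thus a nonzero $\zeta\in S(0)$ violates c) for some $q$. □

**Lemma 2.1** The following problems are in $\Pi_2^p$: whether (2) holds at a given $q$, whether (2) holds at every $q$, whether (1) is solvable for every $q$, and whether $M$ is a $Q_0$-matrix.

**Proof.** Condition c) depends on $\zeta$ only through the supports of $x$ and $y$. Linear programming decides whether a given pair of supports occurs in $S(0)$, and whether $q\in K_J$. This handles the first problem.

For the next two problems we also quantify universally over $q$. It suffices to show that a family of cones $K_J$ which does not cover $R^m$ misses a rational point of polynomial size.

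Consider all hyperplanes spanned by vectors chosen from the unit vectors and the columns of $M,N,G$. Each $K_J$ either lies in one of these hyperplanes or is an intersection of half-spaces bounded by them. So each open cell of the arrangement is contained in $K_J$ or disjoint from it. The uncovered set is open and nonempty, and therefore contains a cell.

This cell has the form $\{q:h_i^Tq>0\text{ for all }i\}$, where each $h_i$ is an integer vector of polynomial size. The polyhedron $\{q:h_i^Tq\ge1\text{ for all }i\}$ is nonempty and contains no line. By Cramer's rule, any of its vertices has polynomial size.

For the last problem, the feasible $q$ form the cone generated by the columns of $I$ and $-M$. This cone is the closure of a union of cells. If the $K_J$ do not cover it, they miss one of these cells, and the same argument applies. □

## III. THE ERROR BOUND FOR A GIVEN RIGHT-HAND SIDE

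Let $\varphi$ be a Boolean formula in conjunctive normal form with variables $1,\dots,\nu$. The first $k$ variables are called universal. Call $\varphi$ *true* if every assignment of the universal variables extends to a satisfying assignment, and *false* otherwise.

**Lemma 3.1** (Stockmeyer [19], Wrathall [20]) Deciding whether $\varphi$ is true is $\Pi_2^p$-complete.

We may assume that $k\ge1$, that $\nu\ge2$, and that there is at least one clause. We may also assume that one satisfying assignment is known, since adding a new universal variable to every clause does not change the answer.

Write $i$ and $\bar i$ for the two literals of variable $i$. A set $A$ of literals is *satisfying* if it meets every clause and contains no pair $\{i,\bar i\}$. Such a set has between $1$ and $\nu$ elements. Both reductions use the following observation.

(∗) If an assignment $\alpha$ of the universal variables has no satisfying extension, then every satisfying set contains a universal literal that is false under $\alpha$.

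**Theorem 3.1** Deciding whether (2) holds at a given $q$ is $\Pi_2^p$-complete. This remains so for LCPs with lower triangular $M$, all data in $\{-1,0,1\}$, and a solution supplied with the input.

**Proof.** Use an unknown $a_\lambda$ for each literal, $b_D$ for each clause $D$, and $u_\lambda$ for each universal literal. Impose

$$\begin{aligned}
&0\le a_i\perp 1-a_i\ge0, &&0\le a_{\bar i}\perp1-a_i-a_{\bar i}\ge0 &&(i\le\nu),\\
&0\le b_D\perp\textstyle\sum_{\lambda\in D}a_\lambda-1-b_D\ge0,\\
&0\le u_i\perp a_{\bar i}\ge0, &&0\le u_{\bar i}\perp a_i+u_i\ge0 &&(i\le k).
\end{aligned}$$

The matrix is lower triangular. In any solution, $a$ is the indicator vector of a satisfying set. Conversely, each satisfying set gives a solution with $b=0$ and $u=0$. The solutions of the homogeneous problem are given by

$$a=0,\quad b=0,\quad u\ge0,\quad u_iu_{\bar i}=0\ \ (i\le k).$$

Suppose $\varphi$ is true, and take a homogeneous solution $(0,0,u)$. Some satisfying assignment makes true every literal with $u_\lambda>0$. If $a$ is the indicator vector of its true literals, then $(a,0,u)$ is a solution with the supports required in Theorem 2.1 b).

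Suppose $\varphi$ is false, and take $\alpha$ as in (∗). Let $u$ be the indicator vector of the universal literals true under $\alpha$. A solution with $u'_\lambda>0$ for all these literals has $a'_\lambda=0$ for every universal literal false under $\alpha$. This contradicts (∗), so Theorem 2.1 b) fails.

Membership follows from Lemma 2.1. □

A local error bound always holds at a solution of (1). If the free variable enters quadratically, even the local bound becomes hard to recognize.

**Corollary 3.1** Given $M$ and $q$, let $\Omega$ be the set of $(x,z)\in R^n\times R$ with $0\le x\perp Mx+z^2q\ge0$. It is $\Pi_2^p$-complete to decide whether, for some $\eta$,

$$\operatorname{dist}((x,z),\Omega)\le\eta\|\min\{x,Mx+z^2q\}\|\tag{4}$$

holds in a neighbourhood of the origin.

**Proof.** We show that (4) is equivalent to the global error bound for LCP$(q,M)$. For $z\ne0$ we have $S(z^2q)=z^2S(q)$. So the global bound gives (4) by scaling when $z\ne0$, and by continuity when $z=0$.

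Conversely, assume (4), and let $x$ solve LCP$(0,M)$. The residual at $(\tau x,\tau)$ is at most $\tau^2\|q\|$. Hence, as $\tau\downarrow0$, there are points $(x',z')\in\Omega$ with

$$z'=\tau+O(\tau^2),\qquad x'=\tau x+O(\tau^2),\qquad Mx'+z'^2q=\tau Mx+O(\tau^2).$$

For small $\tau$, the point $x'/z'^2$ satisfies Theorem 2.1 b). □

## IV. THE ERROR BOUND FOR ALL RIGHT-HAND SIDES AND Q-MATRICES

We first construct the matrix, then describe its solution curves, and finally prove the main result.

Let $\varphi$ be as in Section III, with $\mu$ clauses, and put $\kappa=4\nu\ge8$. The last unknown is $x_n=t$. Every other unknown $x_j$ is called a *switch* or a *gate*, and has a linear form $L_j$ in $t$ and the earlier unknowns. They are listed in order below.

| Unknown | Type | Form $L_j$ |
|---|---|---|
| $a_\lambda$, for each literal $\lambda$ | switch | $t$ |
| $v$ | switch | $\kappa t-\sum_\lambda a_\lambda$ |
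| $g_i$, $1\le i\le k$ | gate | $a_i-a_{\bar i}$ |
| $w_i$, $1\le i\le k$ | switch | $2t+2g_i-a_i+a_{\bar i}$ |
| $d_i$, $1\le i\le\nu$ | gate | $a_i+a_{\bar i}-t$ |
| $e_D$, for each clause $D$ | gate | $t-\sum_{\lambda\in D}a_\lambda$ |
| $f_0$ | gate | $t-\kappa v$ |
| $f_i$, $1\le i\le k$ | gate | $t-\kappa w_i$ |
| $h_1$ | gate | $t-\sum_\lambda a_\lambda-\sum_{i=1}^kf_i$ |
| $h_2$ | gate | $t-f_0-\sum_id_i-\sum_De_D$ |

Thus $n=3\nu+3k+\mu+5$. We use the name of an unknown also for its index. Define $M$ by

$$(Mx)_j=\begin{cases}L_j(x)-x_j,&j\text{ a switch},\\ x_j-L_j(x),&j\text{ a gate},\\ 2h_1+2h_2-t,&j=n.\end{cases}\tag{5}$$

The entries of $M$ are integers of absolute value at most $2n$, and $M$ is lower triangular outside its last column.

In LCP$(q,M)$, the conditions in the row of a gate say that $x_j=(L_j(x)-q_j)_+$. Those in the row of a switch say that $L_j(x)+q_j\ge0$ and that $x_j$ equals either $0$ or $L_j(x)+q_j$.

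A *pattern* is a set $s$ of switches, which are said to be on. For $t\ge0$ and $q\in R^n$, define $x=X^s(t,q)$ recursively by $x_n=t$ and

$$x_j=\begin{cases}L_j(x)+q_j,&j\text{ a switch in }s,\\0,&j\text{ a switch not in }s,\\(L_j(x)-q_j)_+,&j\text{ a gate}.\end{cases}$$

At this point put

$$C_j^s(t,q)=L_j(x)+q_j\quad(j\text{ a switch}),\qquad Y^s(t,q)=(Mx+q)_n.$$

We call $C_j^s$ the *capacity* of switch $j$. It may be negative.

Let $A(s)=\{\lambda:a_\lambda\in s\}$. A pattern is *accepted* if it is of one of two types:

- Type I: $A(s)$ is empty and all $w_i$ are on.
- Type II: $A(s)$ is satisfying and $v$ is on.

These types exclude each other. All other patterns are *rejected*. Put $\Lambda=(2n)^6$.

**Lemma 4.1** For every pattern $s$ and switch $j$:

a) $X^s$, $C_j^s$ and $Y^s$ vanish at $(0,0)$ and are $\Lambda$-Lipschitz in $(t,q)$ for the maximum norm.

b) $C_j^s(t',q)-C_j^s(t,q)\ge t'-t$ for $t'\ge t$.

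c) $Y^s(t,0)=t$ if $s$ is accepted, and $Y^s(t,0)=-t$ if $s$ is rejected.

**Proof.** a) The absolute values of the coefficients of each $L_j$, and of the last row, sum to at most $2n-1$. So each step of the recursion multiplies the Lipschitz constant by at most $2n$. The longest chain of dependence is $t\to a\to g\to w\to f\to h_1\to Y$, which has six steps.

b) The capacity of $a_\lambda$ has slope $1$ in $t$, and that of $v$ has slope $\kappa-|A(s)|\ge2\nu$. The identity $2b_+=|b|+b$ gives

$$C^s_{w_i}(t,q)=2t+|a_i-a_{\bar i}-q_{g_i}|-q_{g_i}+q_{w_i}.\tag{6}$$

Here $a_i-a_{\bar i}$ is affine in $t$ with slope $0$ or $\pm1$, so (6) has slope at least $1$.

c) Let $q=0$. By a) and b), every capacity is at least $t$, and each $a_\lambda$ is $0$ or $t$. The gates $d_i,e_D,f_i$ therefore take only the values $0$ and $t$. The value $t$ occurs for $d_i$ when both literals of $i$ are on, for $e_D$ when no literal of $D$ is on, and for $f_i$ when the corresponding switch $v$ or $w_i$ is off.

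It follows that $h_1=t$ for Type I and $h_1=0$ otherwise. Likewise $h_2=t$ for Type II and $h_2=0$ otherwise. □

Now fix $q\in R^n$ and a real matrix $E$ with $\|E\|_\infty\le\Lambda^{-3}$. The map $x\mapsto X^s(t,q+Ex)$ is a contraction. Let $x^s(t)$ be its fixed point, and put

$$p^s(t)=q+Ex^s(t),\qquad c_j^s(t)=C_j^s(t,p^s(t)),\qquad y^s(t)=Y^s(t,p^s(t)).$$

**Lemma 4.2** These functions are continuous on $[0,\infty)$ and have the following properties.

a) The solutions of LCP$(q,M+E)$ are exactly the points $x^s(t)$ for which all $c_j^s(t)\ge0$, $y^s(t)\ge0$ and $t\,y^s(t)=0$.

b) Each $c_j^s$ is increasing and tends to $+\infty$.

c) We have $\|x^s(t)\|_\infty\le2\Lambda(t+\|q\|_\infty)$ and

$$|c_j^s(t)-C_j^s(t,q)|,\ \ |y^s(t)-Y^s(t,q)|\ \le\ 2(t+\|q\|_\infty)/\Lambda.\tag{7}$$

d) As $t\to\infty$, $y^s(t)$ tends to $+\infty$ if $s$ is accepted and to $-\infty$ if $s$ is rejected.

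**Proof.** For $\Delta=\|x^s(t')-x^s(t)\|_\infty$, Lemma 4.1 a) gives $\Delta\le\Lambda\max\{|t'-t|,\Lambda^{-3}\Delta\}$. Hence $x^s$ is $\Lambda$-Lipschitz and $p^s$ is $\Lambda^{-2}$-Lipschitz. This proves continuity. With Lemma 4.1 b), it also shows that $c_j^s$ has slope at least $1-\Lambda^{-1}$, which proves b).

A point $x$ solves LCP$(q,M+E)$ if and only if it solves LCP$(q+Ex,M)$. So a) follows from the description of the rows after (5).

By Lemma 4.1 a),

$$\|x^s(t)\|_\infty\le\Lambda\big(t+\|q\|_\infty+\Lambda^{-3}\|x^s(t)\|_\infty\big),$$

which gives the first bound in c). Thus $\|p^s(t)-q\|_\infty\le2\Lambda^{-2}(t+\|q\|_\infty)$, and (7) follows.

Finally, $|Y^s(t,q)-Y^s(t,0)|\le\Lambda\|q\|_\infty$. Together with (7) and Lemma 4.1 c), this proves d). □

**Lemma 4.3** Suppose that an accepted pattern $s$ and a rejected pattern $s'$ differ only in switch $j$. Suppose that, at some $t_*\ge0$, all capacities $c_i^s(t_*)$ are nonnegative and $c_j^s(t_*)=0$. Then LCP$(q,M+E)$ is solvable.

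**Proof.** A switch of capacity zero has value zero whether it is on or off. So $x^s(t_*)$ is also the fixed point for $s'$, and the two patterns have the same capacities and the same value of $y$ at $t_*$. By Lemma 4.2 b), the capacities of both patterns stay nonnegative on $[t_*,\infty)$.

If $y^s(t_*)\le0$, then $y^s$ has a zero on this interval by Lemma 4.2 d). Otherwise $y^{s'}$ has one. Either zero gives a solution by Lemma 4.2 a). □

We can now prove the main result.

**Theorem 4.1** Let $M$ be the matrix (5) constructed from $\varphi$. For every real $E$ with $\|E\|_\infty\le(2n)^{-18}$, the matrix $M+E$ is an $R_0$-matrix, and it is a Q-matrix if and only if $\varphi$ is true.

**Proof.** The proof has three steps.

*Step 1: $M+E$ is an $R_0$-matrix.* Let $q=0$, and let $x^s(t)$ be a solution. By (7) and Lemma 4.1 c), $|y^s(t)|\ge(1-2/\Lambda)t$. Since $t\,y^s(t)=0$, we get $t=0$. Then $x^s(t)=0$ by Lemma 4.2 c).

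*Step 2: if $\varphi$ is true, LCP$(q,M+E)$ is solvable for every $q$.* Consider the accepted pattern $s_0=\{w_1,\dots,w_k\}$. Let $t_0$ be the least $t\ge0$ at which all $c_j^{s_0}(t)$ are nonnegative. It exists by Lemma 4.2 b).

If $t_0=0$, then either $y^{s_0}(0)\ge0$ or $y^{s_0}$ has a positive zero. Both cases give a solution.

If $t_0>0$, then $c_j^{s_0}(t_0)=0$ for some switch $j$. Turning one $a_\lambda$ on or one $w_i$ off changes $s_0$ into a rejected pattern. So Lemma 4.3 gives a solution unless $j=v$.

It remains to treat $j=v$. Put $x^0=x^{s_0}(t_0)$ and $p=p^{s_0}(t_0)$. Then

$$\kappa t_0+p_v=0,\qquad t_0+p_{a_\lambda}\ge0\quad\text{for all }\lambda.\tag{8}$$

Assign to the universal variable $i$ the value true if $p_{g_i}\le0$, and false otherwise. Extend this to a satisfying assignment, and let $A$ be its set of $\nu$ true literals. The pattern

$$s=s_0\cup\{v\}\cup\{a_\lambda:\lambda\in A\}$$

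is accepted, while $s\setminus\{v\}$ is rejected. We show that Lemma 4.3 applies to this pair.

First keep $p$ fixed. At the point $X^s(t_0,p)$, our assignment and (8) give $(a_i-a_{\bar i})\,p_{g_i}\le0$. Therefore $|a_i-a_{\bar i}-p_{g_i}|\ge|p_{g_i}|$, and (6) yields

$$C^s_{w_i}(t_0,p)\ge C^{s_0}_{w_i}(t_0,p)\ge0.$$

Together with (8), this shows that $C_j^s(t_0,p)\ge0$ for every switch $j\ne v$. Put

$$\rho=\sum_{\lambda\in A}(t_0+p_{a_\lambda})\ge0,\qquad t_1=t_0+\rho/\kappa.$$

By Lemma 4.1 b) and (8),

$$C_j^s(t_1,p)\ge\frac\rho\kappa\quad(j\ne v),\qquad C_v^s(t_1,p)=\rho-\Big(\rho+\frac{\nu\rho}{\kappa}\Big)\le-\frac\rho\kappa.\tag{9}$$

Next we estimate the effect of replacing $p$ by $p^s(t_1)$. Let $\tilde p$ be obtained from $p$ by replacing $p_{a_\lambda}$ with $-t_0$ for each $\lambda\in A$. Then $\|\tilde p-p\|_\infty\le\rho$. In the recursion for $X^s(t_0,\tilde p)$, all $a_\lambda$ and $v$ receive the value zero. Hence $X^s(t_0,\tilde p)=x^0$.

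Put $\Delta=\|x^s(t_1)-x^0\|_\infty$. Since $p^s(t_1)-p=E(x^s(t_1)-x^0)$, Lemma 4.1 a) gives $\Delta\le\Lambda(\rho+\Lambda^{-3}\Delta)$. Thus $\Delta\le2\Lambda\rho$, and for every switch $j$,

$$|c_j^s(t_1)-C_j^s(t_1,p)|\le\Lambda^{-2}\Delta\le2\rho/\Lambda\le\rho/\kappa.$$

With (9), this gives $c_v^s(t_1)\le0$ and $c_j^s(t_1)\ge0$ for $j\ne v$. By Lemma 4.2 b), there is $t_*\ge t_1$ at which $c_v^s$ vanishes and all other capacities are nonnegative. Lemma 4.3 gives a solution.

*Step 3: if $\varphi$ is false, LCP$(q,M+E)$ is unsolvable for some $q$.* Take $\alpha$ as in (∗). Put $\sigma_i=1$ if $\alpha$ makes variable $i$ true, and $\sigma_i=-1$ otherwise. Define

$$q_v=-12\kappa,\qquad q_{g_i}=-20\sigma_i,\qquad q_{w_i}=q_{g_i}-40,$$

with all other entries zero. Then $\|q\|_\infty=48\nu$, and

$$C_v^s(t,q)=(\kappa-|A(s)|)t-12\kappa,\qquad C^s_{w_i}(t,q)=2t+|a_i-a_{\bar i}+20\sigma_i|-40.$$

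We claim that for every $s$ and every $t\ge0$, at least one of the following holds:

(i) $t\le18$ and $C_j^s(t,q)\le-2$ for some switch $j$;

(ii) $t\ge11$ and $|Y^s(t,q)|=t$.

If $t\le11$, then $C_v^s(t,q)\le-\kappa$, which gives (i). Let $t>11$. The unknowns $a_\lambda,d_i,e_D$ have the same values as for $q=0$. Each $f_i$ is nonnegative, and equals $t$ if its switch is off. So $h_1=0$ unless $s$ is of Type I, and $h_2=0$ unless $s$ is of Type II. There are three cases.

- If $s$ is rejected, then $Y^s(t,q)=-t$.
- If $s$ is of Type I, then $w_i=2t-20\ge t/8\ge t/\kappa$ for all $i$. Hence $f_1=\dots=f_k=0$, $h_1=t$ and $Y^s(t,q)=t$.
- If $s$ is of Type II, then (∗) gives an $i\le k$ with $a_i-a_{\bar i}=-\sigma_it$. For $t\le18$ we get $C^s_{w_i}(t,q)=t-20\le-2$. For $t>18$, the bound $|A(s)|\le\kappa/4$ gives $v\ge\frac34\kappa t-12\kappa\ge\kappa t/12\ge t/\kappa$. Hence $f_0=0$, $h_2=t$ and $Y^s(t,q)=t$.

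This proves the claim.

The right-hand side of (7) is $2(t+48\nu)/\Lambda$, which is less than $(1+t)/10$. In case (i), some $c_j^s(t)$ is therefore negative. In case (ii), $t\,y^s(t)\ne0$. By Lemma 4.2 a), there is no solution. □

**Theorem 4.2** For rational data, each of the following problems is $\Pi_2^p$-complete.

a) Is $M$ a Q-matrix?

b) Is (1) solvable for every $q$?

c) Does (2) hold at every $q$?

d) Is $M$ a $Q_0$-matrix?

All four remain hard for LCPs whose matrix is an $R_0$-matrix with integer entries of absolute value at most $2n$, lower triangular outside its last column. Problems a)–c) also remain hard for LCPs whose matrix has polynomially bounded integer entries and no vanishing minor.

**Proof.** Membership is Lemma 2.1. The matrix (5) is computable in polynomial time, so Theorem 4.1 with $E=0$ proves hardness of a) and b). Corollary 2.1 then gives hardness of c).

For d), set $t=1$ and all switches equal to zero. Choose the gates in order, each sufficiently large. This gives $x\ge0$ with $Mx>0$. Hence every $q$ is feasible, and $M$ is a $Q_0$-matrix if and only if it is a Q-matrix.

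For the last assertion, choose a prime $P$ with $2n<P<4n$. Let $H_{ij}\in\{1,\dots,P-1\}$ be the inverse of $i+j$ modulo $P$. By Cauchy's determinant formula, every minor of $H$ is nonzero modulo $P$. The same then holds for

$$M'=n\Lambda^3P\,M+H.$$

The entries of $M'$ are polynomially bounded, and $M'$ is a positive multiple of $M+E$ with $\|E\|_\infty\le\Lambda^{-3}$. Positive scaling preserves the properties Q and $R_0$, so Theorem 4.1 and Corollary 2.1 apply. □

**Corollary 4.1** Given a rational square matrix $B$, it is $\Pi_2^p$-complete to decide whether the absolute value equation $Bu+|u|=b$ is solvable for every $b$. Deciding whether a ReLU network from $R^n$ to $R^n$ with one hidden layer is surjective is $\Pi_2^p$-hard.

**Proof.** The substitution $y=u_+$, $x=(-u)_+$ makes the absolute value equation an instance of (1), which gives membership. The same substitution turns LCP$(q,2M)$ into

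$$(I+2M)u+(I-2M)|u|=2q.$$

For integer $M$, the determinant of $I-2M$ is odd, so we may take $B=(I-2M)^{-1}(I+2M)$. Finally, the network $u\mapsto u_+-M(-u)_+$ is surjective if and only if $M$ is a Q-matrix. □

NOTE: A lower triangular matrix is a Q-matrix exactly when its diagonal is positive. Sufficiency follows by forward substitution. For necessity, take the first $j$ with $M_{jj}\le0$ and let $q$ be the negative of the $j$th unit vector. Thus allowing one column to break triangularity changes a sign test into a $\Pi_2^p$-complete problem.

## V. CONCLUSIONS

We have determined the complexity of recognizing the global error bound for the management equilibrium model, and of recognizing Q-matrices and $Q_0$-matrices. All these problems are $\Pi_2^p$-complete.

Many matrix classes in complementarity theory, including P and $R_0$, are described by a polynomial-time test that must hold for every index set. Unless the polynomial hierarchy collapses, no such description exists for the properties studied here, and neither does a description by short, efficiently checkable certificates. For Q-matrices, Theorem 4.1 shows that this obstruction persists away from the boundary of the class.

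Our construction uses nonsymmetric matrices. It does not determine the complexity of recognizing symmetric Q-matrices.
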